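# Sharp Constants for Distributionally Robust Learning under χ²-divergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study agnostic distributionally robust PAC learning of a class of VC dimension $d$ over a χ²-ball of radius $\rho$. The order of the sample complexity follows from recent work, and we turn to its leading constants. When $\varepsilon\to0$ and $d=o(\log(1/\delta))$, the sample complexity of every class with at least three members is $(1+o(1))K(\rho)\log(1/\delta)/\varepsilon^2$, uniformly in $\rho$. The function $K$ is explicit, and it equals its non-robust value $2$ exactly when $\rho\le1/8$. When $\varepsilon\to0$ and $\log(1/\delta)=o(d)$, we prove the upper bound $(5+o(1))K(\rho)d/\varepsilon^2$, in which $5$ cannot be replaced by any number below $1$. The upper bounds are non-asymptotic and use deterministic rules.

**Keywords:** distributional robustness, PAC learning, sharp constants, χ²-divergence

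## 1. Introduction

A classifier is often deployed on a population in which some groups weigh more than they did in training. Distributionally robust learning guards against this by evaluating the classifier on the worst distribution near the data distribution $P$ (Duchi and Namkoong, 2021). For the χ²-divergence, the risk of $h:\mathcal X\to\{+1,-1\}$ is

$$R_2(h;P):=\sup\Big\{Q(h(x)\ne y):\ Q\ll P,\ \tfrac12\textstyle\int\big(\tfrac{dQ}{dP}-1\big)^2dP\le\rho\Big\}.$$

Zhou and Liu (2023) showed that $\tilde O_\rho((d+\log(1/\delta))/\varepsilon^4)$ samples suffice for excess risk $\varepsilon$ with probability $1-\delta$. They also gave a lower bound of order $(d+\log(1/\delta))/\varepsilon^2$ for small $\rho$. Aigner-Horev et al. (2026) identified the rate as $(1+\rho)(d+\log(1/\delta))/\varepsilon^2$ up to logarithmic factors. Inserting the optimal agnostic learner of Mathiasen et al. (2026) into Proposition 2 below removes these factors, with a constant of order $10^{17}$. We therefore regard the order of the sample complexity as known.

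For a fixed radius, however, this order is the same as in ordinary agnostic learning. The whole cost of robustness lies in the constants, which leads to the following question:

> *How many more samples does a χ²-ball of radius $\rho$ actually require?*

Our contributions are as follows.

- We determine the exact coefficient $K(\rho)$ of $\log(1/\delta)/\varepsilon^2$, for every radius and every class with at least three members. It has a phase transition at $\rho=1/8$.
- We bound the coefficient of $d/\varepsilon^2$ by $5K(\rho)$, through an inequality with no unspecified constants. For worst-case classes and large radii, this is within a factor $5$ of the truth.

Definitions are in §2. The main results are stated in §3, and §4 tests their tightness on realizable problems. We outline the upper bounds in §5, prove the agnostic lower bound in §6, and discuss earlier work in §7. The remaining proofs are in the appendices.

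## 2. Problem Setup

Let $\mathcal H$ be a class of classifiers with $vc(\mathcal H)=d$, where $1\le d<\infty$, and let $\mathcal U$ denote the χ²-ball of radius $\rho\ge0$. Write $\mathrm{er}(h)=P(h(x)\neq y)$ and $\mathrm{er}^*=\inf_{h\in\mathcal H}\mathrm{er}(h)$. A learning rule maps a sample to a classifier, which need not belong to $\mathcal H$.

**Definition 1 (Zhou and Liu, 2023)** *The agnostic sample complexity $\mathcal M_{AG}(\varepsilon,\delta;\mathcal H,\mathcal U)$ is the least $n$ for which some rule $\mathcal A$ satisfies, for every $P$,*

$$\mathbb P_{S\sim P^n}\Big[R_2(\mathcal A(S);P)\le\inf_{h\in\mathcal H}R_2(h;P)+\varepsilon\Big]\ge1-\delta .$$

*The realizable sample complexity $\mathcal M_{RE}$ requires this only for those $P$ under which some $h\in\mathcal H$ has zero risk.*

Logarithms are natural unless a base is shown, and $O(\cdot)$ hides universal constants. We assume that maps built from the sample are measurable, which is automatic for countable $\mathcal X$. Our lower bounds also hold for rules with internal randomness.

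## 3. Agnostic Case

The robust risk is a function of the ordinary error (Hu et al., 2018). The closed form below appears in Aigner-Horev et al. (2026, §2.2). Put

$$\psi(s):=s^2+\sqrt{2\rho}\,s\sqrt{1-s^2},\qquad \bar s:=(1+2\rho)^{-1/2}.$$

**Proposition 2 (Scalar Formulation)** *The function $\psi$ increases strictly from $0$ to $1$ on $[0,\bar s]$, and $R_2(h;P)=\psi(\min\{\sqrt{\mathrm{er}(h)},\bar s\})$ for every classifier $h$.*

Our constant is the square of the steepest slope of $\psi$ over errors at most $1/2$. Define

$$K(\rho):=\begin{cases}2,&\rho\le1/8,\\ 2\rho(1+t^2)^3,\ \text{ where } t>0\text{ solves } t^3+3t=\sqrt{2/\rho},&\rho>1/8.\end{cases}$$

**Lemma 3** *We have $\psi''\le2$ on $[0,1)$. The maximum of $\psi'$ on $[0,1/\sqrt2]$ is $\sqrt{K(\rho)}$, and it is attained at a point $s_*$ with $2/(3\sqrt{K(\rho)})\le s_*\le\bar s$. Moreover, $\max\{2,2\rho\}\le K(\rho)\le2+2\rho$.*

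Proposition 2 and Lemma 3 are proved in Appendix C.

**Theorem 4** *There is a universal constant $C$ such that, for every $\mathcal H$ with $vc(\mathcal H)=d$, every $\rho\geq0$ and all $\varepsilon,\delta\in(0,1)$,*

$$\mathcal M_{AG}(\varepsilon,\delta;\mathcal H,\mathcal U)\le(1+2\varepsilon)\frac{K(\rho)}{\varepsilon^2}\left[\log\frac1\delta+Cd\log^2\Big(2+\frac{\log(1/\delta)}d\Big)\right],\tag{1}$$

$$\mathcal M_{AG}(\varepsilon,\delta;\mathcal H,\mathcal U)\le(1+2\varepsilon)\frac{K(\rho)}{\varepsilon^2}\left[(5d+7)^{1/3}+\Big(16\log\frac3\delta\Big)^{1/3}\right]^3.\tag{2}$$

Appendix A contains the proof.

**Remark 5** *The last factor in (2) is always at most $20d+28+64\log(3/\delta)$. It equals $(5+o(1))d$ when $d\to\infty$ and $\log(1/\delta)=o(d)$.*

**Theorem 6** *Let $|\mathcal H|\ge3$, $\rho\ge0$, $0<\varepsilon\le2/5$ and $0<\delta<1/2$. With $L=\log(1/(2\delta))$,*

$$\mathcal M_{AG}(\varepsilon,\delta;\mathcal H,\mathcal U)\ge(1-2\varepsilon)\frac{K(\rho)}{\varepsilon^2}\big(L-\sqrt{2L}\big).$$

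We prove this in §6. Comparing it with (1) gives the exact asymptotics.

**Corollary 7** *As $\varepsilon\to0$ and $d/\log(1/\delta)\to0$, uniformly over $\rho\ge0$ and over classes with $|\mathcal H|\ge3$,*

$$\mathcal M_{AG}(\varepsilon,\delta;\mathcal H,\mathcal U)=(1+o(1))\,\frac{K(\rho)\log(1/\delta)}{\varepsilon^2}.$$

**Remark 8** *In this regime, robustness multiplies the sample complexity by $K(\rho)/2$. For $\rho\le1/8$, the hardest distributions have error near $1/2$, and robustness is free to leading order. For larger radii, the hardest error level $s_*^2$ moves towards zero and $K(\rho)>2$. As $\rho\to\infty$, $K(\rho)=2\rho+4/3+o(1)$.*

## 4. Realizable Case

Since $\mathcal M_{AG}\ge\mathcal M_{RE}$, realizable problems limit how far the dimension terms in Theorem 4 can be improved. The next result serves only this purpose. It adapts the tree construction of Li et al. (2001) from expected error to tail probabilities.

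Let $p_\varepsilon\in(0,\bar s^2)$ solve $\psi(\sqrt{p_\varepsilon})=\varepsilon$. Let $\Gamma(d,\delta)$ be the number that a sum of $d$ independent standard exponential variables exceeds with probability $\delta$.

**Theorem 9** *For every $d$ there is a class $\mathcal H_d$ with $vc(\mathcal H_d)=d$ such that, for every $\delta\in(0,1)$,*

$$\liminf_{p_\varepsilon\to0}\ p_\varepsilon\,\mathcal M_{RE}(\varepsilon,\delta;\mathcal H_d,\mathcal U)\ge\Gamma(d,\delta).$$

Appendix B contains the proof.

**Remark 10** *For fixed $\varepsilon$ and $\rho\to\infty$, we have $1/p_\varepsilon\sim K(\rho)/\varepsilon^2$. Letting $\varepsilon\to0$ afterwards shows that the last factors in (1) and (2) cannot be replaced by any function of $(d,\delta)$ smaller than $\Gamma(d,\delta)$. Since $\Gamma(d,\delta)\sim d$ for fixed $\delta$, the coefficient $5$ cannot go below $1$. For fixed $d$ and $\delta\to0$, we have $\Gamma(d,\delta)=\log(1/\delta)+(d-1+o(1))\log\log(1/\delta)$, so one of the two logarithmic factors in the remainder of (1) is necessary.*

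## 5. Proof overviews

By Proposition 2 and Lemma 3, it suffices to control $\sqrt{\mathrm{er}}-\sqrt{\mathrm{er}^*}$ at all error levels. Both of our rules reorder the sample and train on a prefix. If many orders are good, one can be selected while increasing the probability of every event by only a controlled factor (Lemma 17). The rest of the sample then acts as a test set.

**Upper bound for the confidence term.** We boost the one-inclusion predictor on the examples that an empirical risk minimizer classifies correctly. The number of these examples that the vote gets wrong decays geometrically. Selecting $t$ rounds costs a factor $e^{O(dt^2)}$, whatever the error level. We compare an early vote with the best hypothesis by a Chernoff bound with the optimal exponent. Later votes differ little from each other, and chaining controls them.

**Upper bound for the dimension term.** We prove two bounds on the edge density of a subset of the Boolean cube in terms of its distance from the class. At large distances we use an inequality of Mathiasen et al. (2026), together with an entropy argument that bounds the Rademacher width on $N$ points by $3\sqrt{dN}$. At small distances we differentiate the probability that a random subsample is realizable. Together they give a leave-one-out rule, and reordering makes it a PAC rule with the same leading constant.

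## 6. Lower Bound in Agnostic Case

**Proof [Proof of Theorem 6]** Write $K=K(\rho)$ and set

$$\kappa=(1+\varepsilon)\varepsilon/\sqrt K,\qquad b=s_*^2,\qquad a=(s_*-\kappa)^2.$$

Lemma 3 gives $\kappa<s_*$, so $0<a<b\le1/2$. Since $\psi''\le2$ and $(1+\varepsilon)^2<2\le K$,

$$\psi(\sqrt b)-\psi(\sqrt a)\ge\kappa\sqrt K-\kappa^2>\varepsilon .$$

Among three distinct classifiers, some two are not complementary. So two members of $\mathcal H$ disagree at a point $x_1$ and share a label $y_0$ at a point $x_0$. Let $P_\pm$ put mass $b$ on $(x_1,\pm1)$, mass $a$ on $(x_1,\mp1)$, and the rest on $(x_0,y_0)$.

Under $P_\pm$, some member of $\mathcal H$ has error $a$, while predicting $\mp1$ at $x_1$ gives error at least $b$. A successful rule therefore distinguishes $P_+$ from $P_-$ with both error probabilities at most $\delta$.

We have $\sum_z\sqrt{P_+(z)P_-(z)}=1-\kappa^2$. Following Chernoff (1952), let $Q=\sqrt{P_+P_-}/(1-\kappa^2)$ and $W=\sum_{i\le n}\log(P_+(z_i)/P_-(z_i))$. Then

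$$2\delta\ge\sum_S\min\{P_+^n(S),P_-^n(S)\}=(1-\kappa^2)^n\,\mathbb E_{Q^n}e^{-|W|/2}.$$

Put $u=n\kappa^2/(1-\kappa^2)$, so that $(1-\kappa^2)^n\ge e^{-u}$. The logarithmic mean of $\sqrt a$ and $\sqrt b$ is at least their geometric mean, which gives $\log(b/a)\le2\kappa/(ab)^{1/4}$. The summands of $W$ are centered under $Q$, so

$$\mathbb E_{Q^n}W^2=\frac{2n\sqrt{ab}\,\log^2(b/a)}{1-\kappa^2}\le8u .$$

Jensen's inequality now yields $L\le u+\sqrt{2u}$, and hence $u\ge L-\sqrt{2L}$. Finally,

$$\frac nu=\frac1{\kappa^2}-1\ge\frac K{\varepsilon^2}\Big(\frac1{(1+\varepsilon)^2}-\frac{\varepsilon^2}2\Big)\ge(1-2\varepsilon)\frac K{\varepsilon^2}.\qquad\blacksquare$$

## 7. Discussion

We have found the leading term of the agnostic sample complexity when the confidence dominates. Two gaps remain. The best coefficient of $d$ in (2) lies between $1$ and $5$, and the remainder in (1) needs either one logarithm, two, or something in between. Our rules are improper, and we make no claim about their running time.

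**Comparison with Zhou and Liu (2023) and Aigner-Horev et al. (2026).** Their agnostic upper bounds concern empirical risk minimization and leave constants and logarithmic factors open. Large radii make small errors important, and at small errors proper learners can lose a logarithmic factor (Hanneke et al., 2024). This is why we use improper rules.

**Comparison with Mathiasen et al. (2026).** They prove $\mathrm{er}\le\mathrm{er}^*+7\cdot10^8(\sqrt{\mathrm{er}^*\xi}+\xi)$, where $\xi=(d+\log(1/\delta))/n$. Our proof of (1) is independent of theirs. Our proof of (2) follows their cube-orientation approach, which goes back to Long (1999), and uses their Lemma 2.1 and their symmetrization. We replace their width bound $60\sqrt{dN}$ by Lemma 13, add a second edge inequality, and use reordering in place of suffix averaging.

**Other sources.** The reweighting in §A.2 follows Clarkson (1995) and Freund and Schapire (1997). Combining a sharp Chernoff bound at a coarse scale with chaining at finer scales is an idea of Talagrand (1994). Lemma 17 is a deterministic form of the PAC-Bayesian change of measure (McAllester, 1999). Lemma 13 is in the spirit of chaining by mutual information (Asadi et al., 2018).

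## Appendix A. Proofs of Upper Bound

### A.1 Proof of Theorem 4

In the next two propositions, $\mathcal H$ contains both constant classifiers and $vc(\mathcal H)\le d$.

**Proposition 11** *There is a universal $C_0$ such that, if $C_0d\le\lambda\le n$, some deterministic rule on $n$ examples has an output $g$ satisfying, for every $P$,*

$$\mathbb P\Big[\sqrt{\mathrm{er}(g)}>\sqrt{\mathrm{er}^*}+\sqrt{\lambda/n}\Big]\le\exp\big(-\lambda+C_0d\log^2(\lambda/d)\big).$$

**Proposition 12** *For $m\ge2$ and $k\ge1$, some deterministic rule on $m+k$ examples has an output $g$ satisfying, for every $P$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\sqrt{\mathrm{er}(g)}\le\sqrt{\mathrm{er}^*}+\sqrt{\frac{5d+2}{m+1}}+4\sqrt{\frac{\log(3/\delta)}k}.$$

We prove both with $\mathrm{er}^*$ replaced by $a=\mathrm{er}(h^*)$ for an arbitrary $h^*\in\mathcal H$. The rules do not depend on $h^*$, so we may then let $a\downarrow\mathrm{er}^*$. We write $N^*$ for the number of errors of $h^*$ on the whole sample.

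**Proof [Proof of Theorem 4]** Add the two constants to $\mathcal H$, so that $\mathrm{er}^*\le1/2$. The new VC dimension is at most $d+1$. Indeed, if $d+2$ points were shattered, the original class would realize all non-constant patterns on them, and would shatter $d+1$ of them.

Let $\kappa=\varepsilon/((1+\varepsilon/2)\sqrt K)$. If $\sqrt{\mathrm{er}(g)}\le\sqrt{\mathrm{er}^*}+\kappa$, then Proposition 2 and Lemma 3 bound the excess robust risk by $\kappa\sqrt K+\kappa^2\le\varepsilon$. Note also that $\kappa^{-2}+1\le(1+2\varepsilon)K/\varepsilon^2$.

For (1), put $\beta=\log(1/\delta)/d$, $\lambda=\log(1/\delta)+Cd\log^2(2+\beta)$ and $n=\lceil\lambda/\kappa^2\rceil$. We have $\log(\lambda/d)\le\log(2C)+\log(2+\beta)$. For large $C$, Proposition 11 with dimension $d+1$ therefore gives failure probability at most $\delta$.

For (2), put $u=(5d+7)^{1/3}$ and $v=(16\log(3/\delta))^{1/3}$. Apply Proposition 12 with dimension $d+1$ and

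$$m+1=\lceil u(u+v)^2/\kappa^2\rceil,\qquad k=\lceil v(u+v)^2/\kappa^2\rceil .$$

The two error terms sum to at most $\kappa$, and $m+k\le(u+v)^3/\kappa^2+1$. ∎

### A.2 Proof of Proposition 11

Put $\mu=\lambda/d$, which we may take larger than any fixed constant. Choose an empirical risk minimizer $\hat h$ as a function of the sample multiset. Let $r\le n/2$ be its number of errors, and call the examples it classifies correctly *inliers*.

The *scale* $\Lambda$ is the least of $\lambda,2\lambda,4\lambda,\dots$ that is at least $r$. Thus $\Lambda\le n$. Set

$$\nu=\Lambda/d\ge\mu,\qquad k=\lceil64n/\nu\rceil\le65n/\nu,\qquad T=\lceil2\log_2\nu\rceil .$$

Then $Tk\le n/8$.

Fix a value of $\Lambda$. In any sequence of $n$ examples, *block* $t$ consists of positions $(t-1)k+1,\dots,tk$, and *tail* $t$ of the positions after $tk$. Let $f_t$ be the predictor of Lemma 16 trained on block $t$. Let $g_t$ be the majority vote of $f_1,\dots,f_t$, with ties resolved as $+1$. Define weights on examples by $w_1=1$ and

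$$w_{t+1}(z)=\begin{cases}4w_t(z),&f_t\text{ errs on }z,\\ \max\{1,w_t(z)/2\},&\text{otherwise.}\end{cases}$$

If $g_t$ errs on $z$, then at least $t/2$ of the voters err, so

$$w_{t+1}(z)\ge2^{t/2}>1.\tag{3}$$

Let $\Phi_{t+1}$ be the total $w_{t+1}$-weight of the inliers in tail $t$ that have $w_{t+1}>1$, and let $\Phi_1=0$. Let $B_0$ be the set of sequences of scale $\Lambda$. For $1\le t\le T$, let $B_t$ consist of the sequences in $B_{t-1}$ such that:

- block $t$ contains only inliers;
- at most $1040d$ entries of block $t$ have $w_t>1$;
- $\Phi_{t+1}\le\Lambda$.

Membership in $B_t$ is unchanged by permuting tail $t$.

**Claim 1.** Permuting tail $t-1$ of a sequence in $B_{t-1}$ uniformly at random gives a sequence in $B_t$ with probability at least $e^{-O(dt)}$.

Let the tail contain $N$ inliers, so that $N-k\ge n/4$. Denote their $w_t$-weights by $\omega_1,\dots,\omega_N\in[1,4^t]$. Their sum is at most $N+\Phi_t\le2n$. Let $Z_j$ be the $j$-th elementary symmetric polynomial of these weights. Draw a $k$-set $U$ of inlier positions with probability $\prod_{i\in U}\omega_i/Z_k$, and use it as block $t$.

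Apply Lemma 16 to each $(k+1)$-set. The expected weight of the inliers outside $U$ that $f_t$ misclassifies is at most

$$\frac{dZ_{k+1}}{Z_k}\le\frac{d\sum_i\omega_i}{k+1}\le\frac\Lambda{32}.$$

With probability at least $3/4$ this weight is at most $\Lambda/8$, and then $\Phi_{t+1}\le\Phi_t/2+4\Lambda/8\le\Lambda$.

Every $(k-1)$-set avoiding $i$ extends in $N-k$ ways to a $k$-set avoiding $i$, and each such $k$-set arises $k$ times. As all weights are at least one, $\mathbb P[i\in U]\le\omega_ik/(N-k)$. So $U$ contains on average at most $4k\Phi_t/n\le260d$ entries of weight above one. With probability at least $3/4$, it contains at most $1040d$.

The sets with both properties have total probability at least $1/2$, and each has probability at most $4^{1040dt}/\binom Nk$. There are therefore at least $\frac12 4^{-1040dt}\binom Nk$ of them. Since $\binom{N+r}k/\binom Nk\le e^{4kr/n}\le e^{260d}$, Claim 1 follows.

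**The rule.** Starting from $S^0=S$, use Lemma 17 and Claim 1 to reorder tail $t-1$ of $S^{t-1}$ and obtain $S^t\in B_t$. By induction there is a universal $C_1$ such that, for every event $E$,

$$\mathbb P[S\in B_0,\ S^t\in E]\le e^{C_1dt^2}P^n(E).\tag{4}$$

Let $N_t(g)$ count the errors of $g$ on tail $t$. In tail $t$ of $S^t$, let $\alpha_t$ count the inliers that $g_t$ gets wrong, and let $\beta_t$ count the other examples that it gets right. By (3),

$$N_t(g_t)=r+\alpha_t-\beta_t,\qquad\alpha_t\le\Lambda2^{-t/2}.$$

Put $\Delta_t=(\alpha_t-\beta_t)_+$. The rule outputs $g_\tau$, where $\tau$ is the first $t$ with $\Delta_t\le d$. By the choice of $T$, we have $\tau\le T$.

Define $b$ by $\sqrt b=\sqrt a+\sqrt{\lambda/n}$, so that $nb\ge\lambda$. We bound the probability of *failure*, meaning $\mathrm{er}(g_\tau)\ge b$.

**Claim 2.** Failure with $\Lambda\notin(nb/8,6nb]$ has probability at most $3e^{-\lambda}$.

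If $\Lambda>6nb$, then $N^*\ge r>3nb$. This has probability at most $e^{-3nb+(e-1)na}\le e^{-\lambda}$.

Now fix $\Lambda\le nb/8$. On failure, some $S^t$ satisfies $\mathrm{er}(g_t)\ge b$ and $N_t(g_t)\le2\Lambda$. Under $P^n$, tail $t$ is independent of $g_t$, so this event has probability at most

$$\exp\big(2\Lambda-\tfrac78(1-e^{-1})nb\big)\le e^{-2\Lambda}.$$

By (4), this scale contributes at most $Te^{C_1dT^2-2\Lambda}\le e^{-\Lambda}$. Summing over the scales proves Claim 2.

At most six scales remain, and we fix one of them. Let

$$\theta_0=1-\sqrt{a/b}=\sqrt{\lambda/(nb)},\qquad\theta=\min\{\theta_0,1-1/\mu\},\qquad\eta=-\log(1-\theta)\le\log\mu .$$

Since $a/(1-\theta)\le\sqrt{ab}$,

$$n\theta\Big(b-\frac a{1-\theta}\Big)\ge nb\,\theta\theta_0\ge\lambda-d.\tag{5}$$

For $0\le V\le\Lambda$ and $\zeta\ge0$, let $\mathcal E_t(V,\zeta)$ be the event that some $D\in[0,V]$ satisfies both $N_t(g_t)\le N^*+D$ and $n\,\mathrm{er}(g_t)\ge nb+D-\zeta$.

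**Claim 3.** $P^n(\mathcal E_t(V,\zeta))\le\exp\big(-\lambda+(\eta-\theta)V+\theta\zeta+O(dt)\big)$.

Condition on the first $tk$ entries. We may take $D=\min\{V,\,n\,\mathrm{er}(g_t)-nb+\zeta\}$, which is determined by them, and assume $D\ge0$. For a fresh example,

$$\mathbb E\exp\big(\eta\mathbb 1[h^*\text{ errs}]-\eta\mathbb 1[g_t\text{ errs}]\big)\le1-\theta\,\mathrm{er}(g_t)+\frac{\theta a}{1-\theta}.$$

After averaging, each of the first $tk$ entries contributes a factor $1+\theta a/(1-\theta)$ through $N^*$. Markov's inequality therefore bounds the probability by

$$\sup_{0\le D\le V}\exp\Big(\eta D-\theta\big(1-\tfrac{tk}n\big)(nb+D-\zeta)+\frac{n\theta a}{1-\theta}\Big).$$

Claim 3 follows from (5) and $(tk/n)(nb+V)\le585dt$.

**Early stopping.** Let $t_0=\lceil12\log_2\mu\rceil$. Failure with $\tau\le t_0$ implies $S^\tau\in\mathcal E_\tau(d,d)$. By (4), Claim 3 and a union bound, it has probability at most $\exp(-\lambda+O(d\log^2\mu))$.

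**Late stopping.** The case $\tau>t_0$ requires $T>t_0$, and hence $\nu>\mu^6$. For $t_0<t\le T$, put

$$\gamma_t=\frac{2^{t/4}}{4\sqrt\nu}\le\frac12,\qquad\ell_t=\lambda+C_1dt^2+t .$$

Let $X_i$ be the loss of $g_t$ minus that of $g_{t-1}$ at position $i$ of tail $t$. We have $e^{-u-u^2}\le1-u$ for $|u|\le1/2$. So under $P^n$, with probability at least $1-e^{-\ell_t}$,

$$(n-tk)\big(\mathrm{er}(g_t)-\mathrm{er}(g_{t-1})\big)\le\sum_iX_i+\gamma_t\sum_iX_i^2+\frac{\ell_t}{\gamma_t}.\tag{6}$$

By (4), outside an event of probability $e^{-\lambda}$, inequality (6) holds on $S^t$ for all these $t$.

Let $t_0<t\le\tau$. Then $\alpha_{t-1}-\beta_{t-1}=\Delta_{t-1}>0$. By (3), $g_{t-1}$ makes at most $1040d$ errors on block $t$. Hence

$$\sum_iX_i\le\alpha_t-\beta_t-\Delta_{t-1}+1040d,\qquad\sum_iX_i^2\le\alpha_t+\beta_t+2\alpha_{t-1},$$

where the second bound compares both votes with $\hat h$. Also, $\alpha_t-\beta_t+\gamma_t(\alpha_t+\beta_t)\le\Delta_t+2\gamma_t\alpha_t$. So the right side of (6) is at most

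$$\Delta_t-\Delta_{t-1}+O\big(d+d\sqrt\nu\,(\mu+t^2)2^{-t/4}\big).$$

Multiplying by $n/(n-tk)\le1+2tk/n$ preserves this form, because $(tk/n)\Delta_t=O(d)$. Now sum over $t$, using $\Delta_\tau\le d$ and $T=O(\nu^{1/6})=O(\sqrt\nu/\mu^2)$. For a universal $C_2$ we obtain

$$n\big(\mathrm{er}(g_\tau)-\mathrm{er}(g_{t_0})\big)\le\zeta-\Delta_{t_0},\qquad\zeta:=C_2d\sqrt\nu/\mu^2 .$$

Moreover, $N_{t_0}(g_{t_0})\le N^*+\Delta_{t_0}$ and $\Delta_{t_0}\le V:=\Lambda/\mu^6$. So failure implies $S^{t_0}\in\mathcal E_{t_0}(V,\zeta)$.

Here $\theta^2\le\lambda/(nb)\le6\mu/\nu\le1/4$. Therefore $(\eta-\theta)V\le\theta^2V=O(d)$ and $\theta\zeta=O(d)$. By (4) and Claim 3, the probability is again at most $\exp(-\lambda+O(d\log^2\mu))$. Adding the contributions of all cases and scales completes the proof. ∎

### A.3 Proof of Proposition 12

**Lemma 13** *Let $F\subseteq\{\pm1\}^N$ be nonempty with VC dimension at most $d$, and let $\sigma$ be uniform on $\{\pm1\}^N$. Then $\mathbb E\max_{f\in F}\sum_i\sigma_if_i\le3\sqrt{dN}$.*

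**Proof** Let $f=f(\sigma)$ be a maximizer. Draw independent uniform variables $u_1,\dots,u_N$ on $[0,1]$, independently of $\sigma$, and let $I_s=\{j:u_j\le s\}$. Let $\mathcal F_{i,s}$ be generated by $u$, by $\sigma_1,\dots,\sigma_{i-1}$, and by the $f_j$ with $j\in I_s$ and $j>i$. Put $y_{i,s}=\mathbb E[\sigma_i\mid\mathcal F_{i,s}]$ and $m_{i,s}=\mathbb E[f_i\mid\mathcal F_{i,s}]$, and define

$$A(s)=\sum_i\mathbb Ey_{i,s}^2,\qquad B(s)=\sum_i\mathbb E(1-m_{i,s}^2),\qquad G(s)=\sum_i\mathbb E\,y_{i,s}m_{i,s}.$$

These are polynomials in $s\in[0,1]$, with $A(0)=G(0)=0$.

Let $c=(2\log2)^{-1/2}<1$. Both $y_{i,s}$ and $m_{i,s}$ are martingales in $s$. Orthogonality of increments and the AM–GM inequality give

$$G'(s)\le\frac c{2\sqrt s}A'(s)-\frac{\sqrt s}{2c}B'(s).\tag{7}$$

Also, $\mathbb E\sigma_i(f_i-m_{i,1})\le\mathbb E|f_i-m_{i,1}|=\mathbb E(1-m_{i,1}^2)$. So the quantity to be bounded is at most $G(1)+B(1)$.

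Write $\mathsf H$ for Shannon entropy, and let $J_i=\mathsf H\big((f_j)_{j\in I_s,\,j\ge i}\mid u,\sigma_1,\dots,\sigma_{i-1}\big)$. The event $i\in I_s$ has probability $s$ and is independent of $\sigma$ and the other $u_j$. The chain rule therefore gives

$$J_i-J_{i+1}=s\,\mathsf H(f_i\mid\mathcal F_{i,s})+\log2-\mathsf H(\sigma_i\mid\mathcal F_{i,s}).$$

A sign with mean $z$ has entropy $\log2-\sum_{j\ge1}z^{2j}/(2j(2j-1))$, which lies between $(1-z^2)\log2$ and $\log2-z^2/2$. Summing over $i$, we find $J_1\ge A(s)/2+sB(s)\log2$.

Let $\phi(v)=v\log2$ for $v\le2$, and $\phi(v)=v\log v-(v-1)\log(v-1)$ for $v\ge2$. This function is increasing, concave and continuously differentiable. By Sauer's lemma, $F$ has at most $e^{d\phi(l/d)}$ patterns on any $l$ coordinates. Bounding $J_1$ by Jensen's inequality, we get

$$\frac{A(s)}2+\frac{sB(s)}{2c^2}\le d\,\phi(sN/d).\tag{8}$$

Integrate (7) by parts and apply (8):

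$$G(1)+B(1)\le\frac c2A(1)+\Big(1-\frac1{2c}\Big)B(1)+\frac c2\int_0^1\frac{d\,\phi(sN/d)}{s^{3/2}}\,\mathrm ds .$$

Since $1-1/(2c)\le1/(2c)$, inequality (8) bounds the first two terms by $cd\,\phi(N/d)$. Extending the integral to infinity adds at least this amount. Two further integrations by parts bound the total by

$$\frac c2\sqrt{dN}\int_0^\infty\frac{\phi(v)}{v^{3/2}}\,\mathrm dv=2c\sqrt{dN}\int_2^\infty\frac{\mathrm dv}{\sqrt v\,(v-1)}=4c\log(1+\sqrt2)\sqrt{dN}.$$

The constant is $2.994\ldots$ ∎

**Lemma 14** *Let $F$ be as in Lemma 13, and let $r(v)$ be the Hamming distance from $v$ to $F$. Suppose that a nonempty $U\subseteq\{\pm1\}^N$ spans $L|U|$ edges of the cube, and let $\bar r$ be the average of $r$ over $U$. Then $\sqrt L\le\sqrt{\bar r}+\sqrt{5d}$.*

**Proof** Consider any randomized prediction of $v_i$ from the other coordinates, with error probability $e(v,i)$. The values at the two ends of an edge in direction $i$ sum to one. Hence $L$ is the average over $v\in U$ of $\sum_{i\in D(v)}e(v,i)$, where $D(v)$ is the set of directions from $v$ to its neighbors in $U$. We apply this to two predictors.

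The first is that of Mathiasen et al. (2026, Lemma 2.1). Draw uniform signs $\sigma$ and let $I=\{i:\sigma_i=-1\}$. Choose, as a function of $(I,v_I)$, a member of $F$ nearest to $v$ on $I$, and let $M$ be the set of all coordinates where it differs from $v$. Take $e(v,i)=\mathbb P[i\in M\mid i\notin I]$. For every $D$,

$$\sum_{i\in D}e(v,i)=2\,\mathbb E|M\cap D\cap I|+2\,\mathbb E\sum_{i\in D}\sigma_i\mathbb 1[i\in M]\le r(v)+3\sqrt{d|D|},$$

by minimality on $I$ and Lemma 13. The average of $|D(v)|$ is $2L$, so

$$L\le\bar r+3\sqrt{2dL}.\tag{9}$$

For the second predictor, let $I$ contain each coordinate independently with probability $q\in(0,1)$. Call a set of coordinates *realizable* if $v$ agrees on it with a member of $F$. Let $Z_v(q)$ be the probability that $I$ is realizable, so that $(1-q)^{r(v)}\le Z_v(q)\le1$.

To predict $v_i$, condition on $I\setminus\{i\}$ being realizable and train the predictor of Lemma 16 on it. The conditioning event has probability at least $Z_v(q)$, so

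$$Z_v(q)\,e(v,i)\le\mathbb P[I\setminus\{i\}\text{ realizable},\ I\cup\{i\}\text{ not}]+\mathbb P[I\cup\{i\}\text{ realizable, prediction wrong}].$$

Summed over all $i$, the first terms give $-Z_v'(q)$. By Lemma 16, the second terms give at most $dZ_v(q)/q$. Thus $L-d/q$ is at most the average of $-(\log Z_v)'(q)$ over $U$. Integrating, and using $-\log(1-q)\le q/(1-q)$, gives

$$(q-q_0)L\le\frac{\bar rq}{1-q}+d\log\frac q{q_0}\qquad(0<q_0<q<1).\tag{10}$$

Put $y=\sqrt{L/d}$ and $z=y-\sqrt{\bar r/d}$, and suppose that $z>\sqrt5$. Take $q_0=1/y^2$ and $q=z/y$ in (10), passing to the limit $q\uparrow1$ if $\bar r=0$. This gives $z^2-1\le\log(zy)$. On the other hand, (9) reads $z(2y-z)\le3\sqrt2\,y$. Together they imply

$$2z\le3\sqrt2+z^3e^{1-z^2}\le3\sqrt2+5^{3/2}e^{-4}<4.45<2\sqrt5,$$

a contradiction. ∎

**Lemma 15** *For $\gamma>0$ and $m\ge2$ there is a deterministic rule on $m$ examples with the following property. Put any $m+1$ examples $V$ in uniformly random order and train on the first $m$. The output errs on the last with probability at most*

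$$\frac{(1+\gamma)r(V)+5(1+1/\gamma)d+2}{m+1},$$

*where $r(V)$ is the least number of errors of a member of $\mathcal H$ on $V$.*

**Proof** For a sequence of $m+1$ instances, let $F$ be the set of patterns of $\mathcal H$ on it. Give each vertex $v$ of the cube the capacity $(1+\gamma)r(v)+5(1+1/\gamma)d$. By Lemma 14 and AM–GM, no vertex set spans more edges than its total capacity. By the fractional form of Hall's theorem, each edge can split one unit between its ends without exceeding any capacity. Fix such a splitting for each $F$.

Given a training multiset and a test instance $x$, order the $m+1$ instances at random. The two possible labels of $x$ form an edge. Let $q(x)$ be the expected share of the end labeled $-1$. Predicting $+1$ with probability $q(x)$ satisfies the stated bound without the term $2$.

It remains to remove the randomness. Suppose that the training sequence has $M$ distinct rearrangements, and has rank $j$ in a fixed enumeration of them. If $M>1$, then $M\ge m$, and we predict $+1$ exactly when $q(x)\ge(j-1/2)/M$. Since $j$ is uniform given the multiset and the test example, this adds at most $1/(2m)$ to the error probability.

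If $M=1$, we predict the common label of the training examples. An error then requires the last example to differ from $m$ equal ones, which has probability at most $1/(m+1)$. The two additions total at most $2/(m+1)$. ∎

**Proof [Proof of Proposition 12]** Let $n=m+k$, and let $r$ be the least number of errors of a member of $\mathcal H$ on $S$. Put

$$B=\sqrt{k(5d+2)/(m+1)},\qquad j=\lfloor\sqrt{kr/n}\rfloor+1 .$$

Let $g_j$ be the output of Lemma 15, with $\gamma=B/j$, on the first $m$ entries. Let $N_j$ be its number of errors on the last $k$.

A random $(m+1)$-subset $V$ of $S$ has $\mathbb E\,r(V)\le(m+1)r/n$. So over the orders of $S$, the average of $N_j$ is at most

$$(1+\gamma)j^2+(1+1/\gamma)B^2=(j+B)^2.$$

By Jensen's inequality, $w=(1+j+B-\sqrt{N_j})_+$ has average at least one. The rule reorders $S$ by Lemma 17 with this weight, and outputs $g_j$ computed from the new order.

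Let $t=\sqrt{\log(3/\delta)}\ge1$. By Lemma 18 and $r\le N^*$, we have $j\le J:=\sqrt{ka}+t+1$ except with probability $e^{-t^2}$. Define $b$ by $\sqrt{kb}=J+B+1+t$. For each fixed $j\le J$, condition on the first $m$ entries and apply Lemma 18 under $P^n$:

$$\mathbb E\Big[(1+j+B-\sqrt{N_j})_+\,\mathbb 1[\mathrm{er}(g_j)\ge b]\Big]\le\int_0^\infty e^{-(t+J-j+s)^2}\,\mathrm ds\le\tfrac12e^{-t^2-2(J-j)}.$$

Sum over $j$ and apply Lemma 17. The output has error at least $b$ with probability at most $e^{-t^2}\big(1+(1-e^{-2})^{-1}\big)\le\delta$. Finally, $\sqrt b\le\sqrt a+(B+4t)/\sqrt k$. ∎

## Appendix B. Proof of Lower Bound

**Proof [Proof of Theorem 9]** The domain consists of a dummy point and the nodes $(j,v)$, where $j\in[d]$ and $v$ is a nonempty finite string of positive integers. A hypothesis is given by strings $u_1,\dots,u_d$. It is positive exactly at the nodes $(j,v)$ for which $v$ is a prefix of $u_j$. The nodes $(j,1)$ are shattered, and no two nodes with the same $j$ are. So the VC dimension is $d$.

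Fix $0<s<\Gamma(d,\delta)$, and let $E_1,\dots,E_d$ be independent standard exponentials. Choose $\xi>0$ with $\mathbb P[\sum_jE_j>s+d\xi]>\delta$, an integer $D>s/\xi$, and a large integer $M$. Let $n=\lfloor s/p_\varepsilon\rfloor$.

Put mass $\xi/n$ on each node whose string has letters in $[M]$ and length at most $D$. Put the remaining mass on the dummy point, which is possible once $p_\varepsilon$ is small. Draw the target strings independently and uniformly from $[M]^D$.

Call a node of a target path *hidden* if neither it nor any deeper node of that path is sampled. As $n\to\infty$, the numbers of hidden nodes on the $d$ paths converge jointly in law to $\min\{D,\lfloor E_j/\xi\rfloor\}$. So with limiting probability greater than $\delta$, the hidden nodes have total mass above $s/n\ge p_\varepsilon$.

On this event, an output with error at most $p_\varepsilon$ must be positive at a hidden node. It must also be positive on at most $dD+s/\xi\le(d+1)D$ nodes of the support. We show that these two things rarely happen together.

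Fix $j$ and $0\le i<D$. If the hidden nodes of path $j$ are exactly those deeper than $i$, the sample is unchanged when $u_j$ is cut at depth $i$. The output on the sample labeled by the cut target is independent of the rest of $u_j$. Any node deeper than $i$ lies on that path with conditional probability at most $1/M$. A union bound over $j$, $i$ and the positive nodes gives probability at most $d(d+1)D^2/M$.

For large $M$ and small $p_\varepsilon$, every rule therefore fails on some target with probability greater than $\delta$. Since a rule may ignore examples, $\mathcal M_{RE}>n$. Let $s\uparrow\Gamma(d,\delta)$. ∎

## Appendix C. Auxiliary Lemmas

**Proof [Proof of Proposition 2 and Lemma 3]** Let $E$ be the error event of $h$, and let $p=P(E)$. By Cauchy–Schwarz, every $Q$ in the ball satisfies $Q(E)-p\le\sqrt{2\rho p(1-p)}$. For $p\le\bar s^2$, a density that is constant on $E$ and on its complement attains equality. For $p\ge\bar s^2$, the distribution $P(\cdot\mid E)$ lies in the ball.

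Put $c=\sqrt{2\rho}$ and $t=s/\sqrt{1-s^2}$. Then

$$\psi'(s)=\frac{2t+c(1-t^2)}{\sqrt{1+t^2}},\qquad\psi''(s)=2-c(t^3+3t).$$

The condition $s\le\bar s$ means $ct\le1$, so $\psi'>0$ on $(0,\bar s)$. The interval $[0,1/\sqrt2]$ corresponds to $t\in[0,1]$.

If $\rho\le1/8$, then $\psi''\ge0$ on this interval, so $s_*=1/\sqrt2$ and $\psi'(s_*)=\sqrt2$. Otherwise the unique maximizer has $t<1$ and $ct=2/(3+t^2)\le1$. Substitution gives $\psi'(s_*)=c(1+t^2)^{3/2}=\sqrt K$, and

$$s_*\sqrt K=\frac{2(1+t^2)}{3+t^2}\ge\frac23,\qquad K-2\rho=\frac{4(3+3t^2+t^4)}{(3+t^2)^2}\le2 .$$

The lower bounds on $K$ follow from $\psi'(0)=c$ and $\psi'(1/\sqrt2)=\sqrt2$. ∎

The next lemma is the one-inclusion theorem of Haussler et al. (1994).

**Lemma 16 (One-inclusion Predictor)** *For a class of VC dimension at most $d$, there is a deterministic rule, depending only on the set of training examples, with the following property. In every finite realizable sequence, at most $d$ entries are misclassified by the rule trained on the other entries.*

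On non-realizable inputs we let this rule return a constant.

**Lemma 17 (Reordering)** *Fix $l\ge0$. Call two sequences of $n$ examples equivalent if they differ by a permutation of the positions after $l$. Let $B$ be a union of equivalence classes, and let $w\ge0$ have average at least one on each class in $B$. Then there is a class-preserving map $\pi:B\to\{w>0\}$ such that, for all $P$ and all events $E$,*

$$P^n[S\in B,\ \pi(S)\in E]\le2\,\mathbb E_{P^n}\big[w(S)\mathbb 1[S\in B\cap E]\big].$$

*In particular, if a set $G$ occupies a fraction at least $p$ of each class in $B$, we can map into $G$ with the bound $(2/p)P^n(E)$.*

**Proof** On each class, $\sum\lfloor2w\rfloor\ge\sum(2w-1)$, which is at least the size of the class. So the class can be mapped into itself with at most $\lfloor2w(S)\rfloor$ preimages of each $S$. An i.i.d. sample is uniform given its class, which proves the inequality. For the last statement, take $w=\mathbb 1_G/p$. ∎

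**Lemma 18** *If $N$ is binomial with mean $\mu$ and $t\ge0$, then each of the events $\sqrt N\ge\sqrt\mu+t$ and $\sqrt N\le\sqrt\mu-t$ has probability at most $e^{-t^2}$.*

**Proof** The Chernoff bound for either tail at level $y$ is $\exp(-[y\log(y/\mu)-y+\mu])$. Since $\log(y/\mu)\ge2(1-\sqrt{\mu/y})$, the bracket is at least $(\sqrt y-\sqrt\mu)^2$. ∎
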